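\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
\Large\textbf{Exact asymptotic risk and optimal design for Bayesian mode and maximum estimation in few stages}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A regression function is drawn from a known stationary Gaussian prior of Mat\'ern type, with possibly anisotropic smoothness above two, and is observed in Gaussian noise at $n$ points chosen in $K$ stages. Suppose that $K$ is too small for the fully sequential rates to be reached. Outside a null set of smoothness vectors, which contains no isotropic one, we find the least asymptotic Bayes risk over all procedures, constant included, both for the mode and for the maximum. Risk is defined through truncated losses, conditionally on the mode being interior. After the first stage, an optimal design samples at the maximizers of posterior draws whose covariance is inflated by an explicit factor, a vanishing fraction of the points being displaced. The optimal division of the sample is explicit and unique. Under isotropic smoothness, every optimal design is asymptotically Gaussian after the first stage, and uniform sampling on a convex credible set has infinite asymptotic risk. With isotropic smoothness and two stages, omitting the inflation increases the risk for the mode by less than $9\%$.
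\end{abstract}

\section{Introduction}
An experimenter observes
\begin{equation}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $\mathrm N(0,\sigma^2)$ errors, at points $X_i\in\X=[0,1]^d$ of her choice. She wants to find the mode $\mu$ of $f$ and the maximum $M=f(\mu)$. The points are chosen in $K$ stages, each planned after the responses of the earlier ones have been seen.

For a function of smoothness $\alpha>2$ with a nondegenerate peak, one stage gives the rates $n^{-(\alpha-1)/(2\alpha+d)}$ and $n^{-\alpha/(2\alpha+d)}$; see Akhavan, Gogolashvili and Tsybakov \cite{AGT} and the references there. Fully sequential sampling gives $n^{-(\alpha-1)/(2\alpha)}$ for $\mu$ (Chen \cite{Chen}, Polyak and Tsybakov \cite{PT}) and $n^{-1/2}$ for $M$. Belitser, Ghosal and van Zanten \cite{BGZ} reached the sequential rates in two stages when $\alpha>1+\sqrt{1+d/2}$, and in finitely many stages for every $\alpha>2$.

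Our starting point is the Bayesian two-stage procedure of Yoo and Ghosal \cite{YG}, which allows smoothness $\alpha_k$ in direction $k$. Its second stage is uniform on an enlarged credible box, and their proof gives the sequential rates when $2(\min_k\alpha_k-2)>\sum_k1/\alpha_k$. In their Remark 5.3 they consider placing the new points at the maximizers of posterior draws, and set the idea aside because such points cluster too tightly.

These results concern rates. They do not identify the Bayes solution, that is, the best distribution of the new points, the best division of the budget, and the resulting risk. Limit laws and sample splits for particular two-stage estimators were obtained by Mallik, Banerjee and Michailidis \cite{MBM}. Work on Bayesian optimization gives orders of cumulative regret, under Gaussian priors \cite{Sc,Iw} or with few batches in the worst case \cite{LS}, and the order of the Bayes terminal regret for finitely many alternatives \cite{KAKQ}. We know of no sharp constant over all designs with a fixed number of stages.

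We solve this design problem asymptotically in the range where the number of stages limits the rate. For $K=2$ this is the range $2(\min_k\alpha_k-2)<\sum_k1/\alpha_k$, opposite to the one above. It includes the widely used Mat\'ern-$5/2$ prior in every dimension $d\ge3$. We assume a known Gaussian prior with all $\alpha_k>2$, exclude a null set of anisotropic smoothness vectors, condition on an interior mode, and truncate the loss as is customary in asymptotic efficiency theory.

The solution is described by explicit numbers $\tau_1,\dots,\tau_K$ with sum $\tau$. The least risk is $C_Kn^{-\tau}$, with $C_K$ given in \eqref{eq:C}. Stage $t$ should receive the fraction $\tau_t/\tau$ of the budget. For $t\ge2$ its points should be the maximizers of independent posterior draws, with the posterior covariance multiplied by $1+\tau_t$. So the design set aside in \cite{YG} becomes optimal after a small correction, while in the isotropic case uniform sampling on a box is infinitely inefficient. We also prove that on the other side of the threshold the objection in \cite{YG} is correct. Under anisotropy the optimal designs collapse onto curved ridges whose dimension can drop from stage to stage, smoothest directions first.

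Sampling at maximizers of posterior draws is the batch form \cite{KKSP} of Thompson's rule \cite{Th}, and inflated variances are a familiar device in its regret analysis \cite{AG}. Design densities obtained as powers of a weight through H\"older's inequality go back to \cite{SY,Mu}, and high-frequency approximations of kriging variances are developed in \cite{St}. The main work here is a lower bound that covers arbitrary adaptive designs. These may have structure on the scale of the bandwidth, and they are judged at a point that depends on the field being observed.

Section \ref{sec:not} fixes the setting and Section \ref{sec:prior} defines the constants. Section \ref{sec:main} gives the lower bound and the conditions for equality, and Section \ref{sec:proc} the optimal procedure. Examples and open questions follow in Sections \ref{sec:ex} and \ref{sec:con}. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:app} three auxiliary lemmas.

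\section{Notations and assumptions}\label{sec:not}
Fix $2<\alpha_1\le\dots\le\alpha_d$ and put
\[
q=\sum_{k=1}^d\frac1{\alpha_k},\qquad b_k=1-\frac1{\alpha_k},\qquad
T_\eps=\mathrm{diag}(\eps^{1/\alpha_1},\dots,\eps^{1/\alpha_d}),\qquad
\langle\omega\rangle=\sum_{k=1}^d|\omega_k|^{\alpha_k}.
\]
We write $D_k$ for the $k$th partial derivative, and set $D_0f=f$ and $b_0=1$. For a multi-index $r$, $D^r$ is the mixed derivative, $|r|=\sum r_k$ and $[r]=\sum r_k/\alpha_k$. The upper left $m\times m$ block of a matrix $W$ is $W_{[m]}$. Inequalities between symmetric matrices or covariance kernels are in the semidefinite order. The density of $\mathrm N(0,\theta I)$ is $\varphi_\theta$, and $\varphi=\varphi_1$.

Define $a_0=0$, let $a_t$ be the unique solution of
\begin{equation}\label{eq:a}
2a_t+\sum_{k=1}^d\Big(\frac{a_t}{\alpha_k}-b_ka_{t-1}\Big)_+=1,
\end{equation}
and put
\[
\eps_t=n^{-a_t},\qquad m_t=\#\{k:a_t>(\alpha_k-1)a_{t-1}\},\qquad q_t=\sum_{k\le m_t}1/\alpha_k .
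\]
Stage $t$ will determine $f$ near its mode to accuracy $\eps_t$, with bandwidth $\eps_t^{1/\alpha_k}$ in direction $k$. The first $m_t$ directions are those in which this bandwidth is smaller than the uncertainty $\eps_{t-1}^{b_k}$ left by the previous stage. We make two assumptions.
\begin{enumerate}
\item The variance $\sigma^2>0$ is known, and $f$ is a centered stationary Gaussian field, independent of the errors, with known covariance $\int e^{i\omega^T(x-y)}s(\omega)\,d\omega$. The ratio of $s(\omega)$ to $(1+\langle\omega\rangle)^{-2-q}$ is bounded away from $0$ and $\infty$. As $\eps\downarrow0$,
\[
s_\eps(\omega):=\eps^{-2-q}s(T_\eps^{-1}\omega)\to s_0(\omega),\qquad\omega\ne0,
\]
and $s_0$ is even in each coordinate.
\item $a_K<1/2$, and $a_t\ne(\alpha_k-1)a_{t-1}$ for all $t\le K$ and $k\le d$.
\end{enumerate}
Assumption 1 covers Mat\'ern priors of smoothness $\alpha>2$ with a separate length scale for each coordinate, and anisotropic priors such as $s(\omega)=(1+\sum|\omega_k|^{2\alpha_k})^{-1-q/2}$.

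The value $a_K=1/2$ corresponds to the sequential rates, and $a_K<1/2$ is equivalent to $(\alpha_1-1)a_{K-1}<1/2$. Since $a_1=1/(2+q)$, this always holds for $K=1$, and means $2(\alpha_1-2)<q$ for $K=2$. The second part of Assumption 2 follows from the first when all $\alpha_k$ are equal. In general it excludes a Lebesgue null set. Indeed, \eqref{eq:a} reads
\begin{equation}\label{eq:bal}
(2+q_t)a_t=1+(m_t-q_t)a_{t-1},\quad\text{that is,}\quad n\eps_t^{2+q_t}=\eps_{t-1}^{m_t-q_t}.
\end{equation}
For given $m_1,\dots,m_t$, therefore, $a_t-(\alpha_k-1)a_{t-1}$ is a rational function of the smoothness vector, and it does not vanish at $(1,\dots,1)$.

Under Assumption 2 we have $a_1<\dots<a_K$. Dividing \eqref{eq:a} by $a_t$ shows that $a_{t-1}/a_t$ increases with $t$, so that $d=m_1\ge\dots\ge m_K\ge1$.

A \emph{$K$-stage procedure} chooses, at each stage $t$, a number $n_t\ge0$ and $n_t$ points of $\X$. They are measurable functions of the earlier responses and of an independent random seed, subject to $\sum n_t\le n$. At the end it reports $\hat\mu\in\X$ or $\hat M$. We treat two problems together, with normalized losses
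\[
L_n=\eps_K^{-2b_1}\{M-f(\hat\mu)\}\quad\text{(mode)},\qquad
L_n=\eps_K^{-2}(\hat M-M)^2\quad\text{(maximum)}.
\]
Let $\I=\{\mu\in(0,1)^d\}$ and $H=-\nabla^2f(\mu)$. On $\I$, the regret $M-f(\hat\mu)$ is locally half the squared error of $\hat\mu$ in the metric $H$. The lower asymptotic risk of a sequence of procedures is
\[
\underline{\mathcal R}=\lim_{B\to\infty}\liminf_{n\to\infty}\E[\min(L_n,B)\mid\I],
\]
where the expectation includes the prior. The upper risk $\overline{\mathcal R}$ has $\limsup$ in place of $\liminf$. We write $\mathcal R$ when the two agree.

\section{Gaussian prior and local posterior variances}\label{sec:prior}
Let $J_t$ index the derivatives that matter after stage $t$. For $t<K$ take $J_t=\{1,\dots,m_{t+1}\}$. For the mode take $J_K=\{k\ge1:\alpha_k=\alpha_1\}$, $b=b_1$ and $A=\frac12(H^{-1})_{[\#J_K]}$. For the maximum take $J_K=\{0\}$, $b=1$ and $A=1$.

Let $\bar s_t$ be the function on $\R^{m_t}$ obtained by integrating $s_0$ over its last $d-m_t$ arguments. With $\omega_0=1$, define for $\lambda>0$
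\begin{equation}\label{eq:V}
V_t(\lambda)=\mathrm{diag}\left(\int_{\R^{m_t}}\frac{\omega_k^2\,d\omega}{1/\bar s_t(\omega)+(2\pi)^{m_t}\lambda/\sigma^2}\right)_{k\in J_t}
=\mathrm{diag}\Big(v_{t,k}\,\lambda^{-2b_k/(2+q_t)}\Big)_{k\in J_t}.
\end{equation}
The second equality defines $v_{t,k}\in(0,\infty)$, and holds because $s_0(T_\eps^{-1}\omega)=\eps^{2+q}s_0(\omega)$. The matrix $V_t(\lambda)$ is the limiting posterior covariance of the derivatives when observations are spread with intensity $\lambda$ over an $m_t$-dimensional coordinate plane. We put $V_t(0)^{-1}=0$.

The exponents announced in the introduction are
\begin{equation}\label{eq:tau}
\tau_K=\frac{2b}{2+q_K},\qquad \tau_{t-1}=\frac{m_t-q_t}{2+q_{t-1}}\,\tau_t,\qquad \tau=\sum_{t=1}^K\tau_t .
\end{equation}
Multiplying \eqref{eq:bal} by $\tau_t$ and summing gives $\tau=2ba_K<1$. Thus $L_n$ is $n^\tau$ times the loss. The curvature of the peak enters through
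\[
w(H)=\tr\{AV_K(1)\}\prod_{t=2}^K\Big\{\det\big((H^{-1})_{[m_t]}\big)\sqrt{\det V_{t-1}(1)}\Big\}^{\tau_t}.
\]

\begin{lemma}\label{lem:mode}
Under Assumptions 1 and 2, $\mu$ is almost surely unique, $\Pp(\I)>0$, and $H$ is almost surely positive definite on $\I$. Given $\I$, the pair $(\mu,H)$ has law $dx\,Q_x(dH)$ for a kernel $Q$ with the following property. For $\chi=w$, and for every bounded continuous $\chi\ge0$, the function $x\mapsto\int\chi(x,H)Q_x(dH)$ is bounded, upper semicontinuous and almost everywhere continuous on $(0,1)^d$.
\end{lemma}

Put $G(x)=\int w\,dQ_x$, the prior density of the mode weighted by $w$, and
\begin{equation}\label{eq:C}
C_K=\Big(\int_\X G^{1/(1+\tau_1)}\Big)^{1+\tau_1}\ \prod_{t=1}^K\Big(\frac\tau{\tau_t}\Big)^{\tau_t}\ \prod_{t=2}^K\big\{(2\pi)^{\tau_t}(1+\tau_t)^{1+\tau_t}\big\}^{m_t/2}.
\end{equation}
By the lemma, $0<C_K<\infty$. Let $\rho^*$ be the probability density proportional to $G^{1/(1+\tau_1)}$.

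\section{Main results for arbitrary procedures}\label{sec:main}
\subsection{The least asymptotic risk}
\begin{theorem}\label{th:low}
Under Assumptions 1 and 2, for the mode and for the maximum, every sequence of $K$-stage procedures has $\underline{\mathcal R}\ge C_K$. The procedure of Corollary \ref{cor:opt} has $\mathcal R=C_K$.
\end{theorem}
The lower bound allows data-dependent stage sizes, and it holds a fortiori without truncation of the loss.

\subsection{The shape of optimal designs}
\begin{theorem}\label{th:nec}
Let Assumptions 1 and 2 hold. All limits are conditional on $\I$.
\begin{enumerate}
\item[(i)] If $\overline{\mathcal R}=C_K$, then $n_t/n\to\tau_t/\tau$ in probability for every $t$, and the empirical distribution of the first stage converges weakly in probability to $\rho^*$.
\item[(ii)] If $\overline{\mathcal R}=C_K$ and $\alpha_1=\alpha_d$, then for each $t\ge2$ there are random invertible affine maps $\hat z_n$ such that $\hat z_n(\mu)$ converges in law to $\mathrm N(0,I)$, while the empirical distribution of the $\hat z_n(X_i)$ over stage $t$ converges weakly in probability to $\mathrm N(0,(1+\tau_t)I)$.
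\item[(iii)] If $\alpha_1=\alpha_d$ and some fixed stage $t\ge2$ consists of independent uniform points in a convex body chosen from the earlier data, then $\underline{\mathcal R}=\infty$, whatever the estimator.
\end{enumerate}
\end{theorem}
Part (iii) applies to credible boxes with any enlargement factor. A bounded factor leaves the mode outside the box with positive probability, and a growing factor spreads the points too thinly.

\section{Multistage posterior sampling}\label{sec:proc}
Fix fractions $p_t>0$ with sum one, factors $\theta_2,\dots,\theta_K\ge1$, and a probability density $\rho$ on $\X$ that is continuous and positive at $\mu$ almost surely on $\I$. Stage $t$ has $\lfloor p_tn\rfloor$ points, generated independently as follows.
\begin{itemize}
\item At stage 1, draw the point from $\rho$. With probability $1/\log n$, replace it by a uniform point of $\X$.
\item At stage $t\ge2$, draw a Gaussian field with the current posterior mean and $\theta_t$ times the current posterior covariance, and take its maximizer over $\X$. With probability $1/\log n$, displace this point by $T_{\eps_t}U$, with $U$ uniform on $[-1,1]^d$, and project it onto $\X$.
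\end{itemize}
Report the maximizer and the maximum of the final posterior mean. The same Gaussian prior is used at every stage, without conditioning on $\I$. The displaced points provide information on the derivatives in the directions $k>m_t$.

\begin{theorem}\label{th:up}
Let Assumptions 1 and 2 hold. Let $Z_t\sim\mathrm N(0,I)$ on $\R^{J_t}$ be independent of each other and of $f$, and put
\[
\Lambda_1=p_1\rho(\mu),\qquad
\Lambda_t=\frac{p_t\,\varphi_{\theta_t}(Z_{t-1})}{\det\big((H^{-1})_{[m_t]}\big)\sqrt{\det V_{t-1}(\Lambda_{t-1})}} .
\]
Given $\I$, the loss $L_n$ of the above procedure converges in law to $|A^{1/2}V_K(\Lambda_K)^{1/2}Z_K|^2$. Consequently
\begin{equation}\label{eq:risk}
\mathcal R=\int_{\{G>0\}}G\rho^{-\tau_1}\ \prod_{t=1}^Kp_t^{-\tau_t}\ \prod_{t=2}^K\left\{\frac{(2\pi\theta_t)^{\tau_t}}{1-\tau_t/\theta_t}\right\}^{m_t/2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:opt}
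Under Assumptions 1 and 2, the choice $p_t=\tau_t/\tau$, $\rho=\rho^*$, $\theta_t=1+\tau_t$ gives $\mathcal R=C_K$. Taking $\theta_t=1$ instead multiplies the risk by
\[
\prod_{t=2}^K\big\{(1-\tau_t)(1+\tau_t)^{1+\tau_t}\big\}^{-m_t/2}.
\]
For the mode, with $K=2$ and $\alpha_1=\alpha_d$, this factor lies between $1$ and $1.09$.
\end{corollary}

The condition $a_K<1/2$ cannot be dropped. Beyond it, the clustering anticipated in \cite[Remark 5.3]{YG} spoils the rate.

\begin{proposition}\label{prop:fail}
Let $K\ge2$, let Assumption 1 hold, let Assumption 2 hold for $K-1$ stages, and suppose that $(\alpha_1-1)a_{K-1}>1/2$. For the above design and any estimator, $n^{b_1}\{M-f(\hat\mu)\}\to\infty$ in probability on $\I$. If every point of the last stage is displaced, this quantity is bounded in probability on $\I$ for the maximizer of the posterior mean.
\end{proposition}

\section{Examples}\label{sec:ex}
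Take the Mat\'ern-$5/2$ prior, $d=4$, two stages, and the loss for the mode. Then $\tau_1=2/9$ and $\tau_2=1/3$. The regret is of order $n^{-5/9}$, against $n^{-1/3}$ for one stage. The first stage should take $40\%$ of the observations, and the posterior covariance should be multiplied by $4/3$. Omitting the inflation costs $4.5\%$.

For smoothness $(5/2,5/2,4)$ and two stages we get $m_1=3$, $m_2=2$ and, for the mode, $\tau_2=3/7$. On the scale of the bandwidths, the second stage lies on the surface along which the posterior mean is maximal in its third argument. That stage contributes the constants of a two-dimensional problem.

\section{Conclusion and future works}\label{sec:con}
Under Assumptions 1 and 2, the posterior itself supplies an asymptotically optimal design once its covariance is inflated. The factor is $1+\tau_t$, where $\tau_t$ is the exponent with which the size of stage $t$ enters the final risk.

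We have proved attainment of $C_K$ for the truncated risk only. Removing the truncation would require control of rare events, such as nearly equal peaks. The equalities excluded in Assumption 2, and priors with unknown parameters, are not treated here. For smoothness below two the paths have no Hessian, and it would be interesting to know whether a power of the posterior density of the mode is still optimal.

\section{Proofs}\label{sec:proof}
We take $\sigma=1$; otherwise the measures $\eta_{t,x}$ below and their intensities are multiplied by $\sigma^{-2}$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem:mode}]
Since $\int|\omega|^{4+c}s<\infty$, the paths have H\"older continuous second derivatives. A continuous Gaussian process on a compact set whose increments all have positive variance has an almost surely unique maximizer \cite[Lemma 2.6]{KP}.

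The reproducing kernel Hilbert space of $f$ contains $C_c^\infty(\R^d)$. Hence a bump centered inside the cube lies in the support of the prior, and $\Pp(\I)>0$. For the same reason we may write $f(x)=f^\circ(x)+\zeta^Tx$ on $\X$, with $\zeta$ a nondegenerate Gaussian vector independent of $f^\circ$. By Sard's theorem for $\nabla f^\circ$, all critical points of $f$ are almost surely nondegenerate. The vector $\zeta$ has a bounded density and does not enter the Hessian, so the area formula gives, for $\chi\ge0$,
\[
\E\sum_{x\in\X:\nabla f(x)=0}\chi(-\nabla^2f(x))\le C\,\E[\chi(W)|\det W|],\qquad W=-\nabla^2f(0).
\]
Here $W$ is a nondegenerate Gaussian symmetric matrix. Every minor of $W^{-1}$ is a polynomial divided by $\det W$. On positive definite matrices, $w(W)\det W$ is therefore at most a polynomial times $(\det W)^{-(\tau-\tau_1)}$. As $\tau<1$, integration in eigenvalue coordinates shows that the right side is finite for $\chi=(1+w)1\{W>0\}$.

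By stationarity, the mean measure of the pairs $(x,f(x+\cdot))$, with $x$ running over the local maximizers, has the form $dx\,\mathsf Q(dg)$. We have just shown that $1+w(-\nabla^2g(0))$ is $\mathsf Q$-integrable. Put
\[
S(g)=\{x\in(0,1)^d:g\le g(0)\text{ on }\X-x\}.
\]
Then $Q_x$ is the image under $g\mapsto-\nabla^2g(0)$ of $1\{x\in S(g)\}\mathsf Q(dg)/\Pp(\I)$. The set $S(g)$ is relatively closed, so Fatou's lemma gives upper semicontinuity. If $0$ is the only maximizer of $g$ on $\X-x$, then $x$ is interior to $S(g)$. By uniqueness of $\mu$, almost no pair $(x,g)$ has $x$ on the boundary of $S(g)$. Dominated convergence now gives continuity at almost every $x$.
\end{proof}

\subsection{Posterior precision}
We use two filtrations. In the \emph{plain} one, $\G_t$ is generated by the seed and the responses of the first $t$ stages. In the \emph{enlarged} one, $\G_t$ also contains the spectral representation of $f$ on the frequencies $\langle\omega\rangle\le1/(\eps_t\sqrt{\log n})$. The design is a function of the seed and of earlier responses, so the likelihood is that of a fixed design. In both cases the law of $f$ given $\G_t$ is therefore Gaussian, with covariance at most that of the prior.

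Let $F_t=\E[f\mid\G_t]$ and $e_t=f-F_t$. Let $x_t$ maximize $F_t$ over $\X$, and put $H_t=-\nabla^2F_t(x_t)$. Let $\Omega_t$ be the inverse of the conditional covariance of $(\eps_t^{-b_k}D_ke_t(x_t))_{k\in J_t}$, and put
\[
Z_t=\Omega_t^{1/2}\big(\eps_t^{-b_k}D_ke_t(x_t)\big)_{k\in J_t},\qquad Z_0=(\mu,H).
\]
For $t\ge1$, $Z_t$ is standard normal and independent of $\G_t$.

For a real function $g(u)=\int e^{i\omega^Tu}\gamma(\omega)d\omega$, call $\gamma$ its spectrum and put $\|g\|_\eps^2=\int|\gamma|^2/s_\eps$, for $\eps\ge0$. For a center $x$ let
\[
\eta_{t,x}=\eps_t^2\sum_{i\in\text{stages }1,\dots,t}\delta_{T_{\eps_t}^{-1}(X_i-x)} .
\]
Given $\G_t$, the field $\eps_t^{-1}e_t(x+T_{\eps_t}\cdot)$ has squared Hilbert norm
\begin{equation}\label{eq:norm}
\|g\|_{\eps_t}^2+\int g^2d\eta_{t,x}.
\end{equation}
In the enlarged filtration, the spectrum of $g$ is restricted to $\langle\omega\rangle>1/\sqrt{\log n}$. The conditional standard deviation of a linear functional of this field is its supremum over the unit ball of \eqref{eq:norm}. Dually,
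\begin{equation}\label{eq:dual}
v^T\Omega_tv=\min\Big\{\|g\|_{\eps_t}^2+\int g^2d\eta_{t,x_t}:\ D_kg(0)=v_k,\ k\in J_t\Big\}.
\end{equation}

Call a centered Gaussian field $e$ \emph{$\eps$-regular on $S$} if its covariance is at most $C$ times that of the prior and, for $|r|\le2$,
\[
\sup_\X\mathrm{sd}(D^re)\le Cn^{-c},\qquad \sup_S\mathrm{sd}(D^re)\le C\eps^{1-[r]}\log n .
\]
Condition $(\mathrm A_t)$ says that, with probability tending to one, the conditional law of $e_t$ satisfies the first bound and, if $\I$ occurs, is $\eps_t$-regular on $\mu+T_{\eps_t}[-2,2]^d$. In the enlarged filtration $(\mathrm A_t)$ holds for every procedure, because $\int_{\langle\omega\rangle>1/\eps}|\omega^r|^2s\le C\eps^{2-2[r]}$ and $[r]\le2/\alpha_1<1$.

Suppose that $(\mathrm A_t)$ holds. Apply Lemma \ref{lem:dud} on $\X$, and on the $\G_t$-measurable set of all points where the second bound holds. It gives $\|e_t\|_{C^2}=O_\Pp(n^{-c})$, so $(x_t,H_t)\to(\mu,H)$ in probability. On $\I$ it also gives $D_ke_t=O_\Pp(\eps_t^{b_k}\log^2n)$ uniformly on the box. Since $\nabla F_t(\mu)=-\nabla e_t(\mu)$ and $b_1>1/\alpha_1$, strong concavity near $\mu$ yields
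\begin{equation}\label{eq:close}
|x_t-\mu|=O_\Pp(\eps_t^{b_1}\log^2n),\qquad |T_{\eps_t}^{-1}(x_t-\mu)|=O_\Pp(n^{-c}).
\end{equation}
If $\delta_n\to0$ slowly enough, $\I$ differs from the $\G_1$-measurable event $\{\mathrm{dist}(x_1,\partial\X)>\delta_n\}$ by probability $o(1)$. Conditioning on $\I$ thus has an asymptotically negligible effect on conditional laws given $\G_t$, $t\ge1$. From now on, statements in probability are made on $\I$.

\subsection{The law of the maximizer of a Gaussian perturbation}
Fix $t\ge2$. Write $m=m_t$, $x=(x',x'')\in\R^m\times\R^{d-m}$, $h_k=\eps_t^{1/\alpha_k}$ and $\varrho_k=\eps_{t-1}^{b_k}$. Let $R=\mathrm{diag}(\varrho_1,\dots,\varrho_d)$ and $R'=R_{[m]}$. The $h_k$ increase and the $\varrho_k$ decrease with $k$. By Assumption 2,
\begin{equation}\label{eq:sep}
\frac{h_m}{\varrho_m},\quad\frac{\varrho_{m+1}}{h_{m+1}},\quad\frac{h_m}{h_{m+1}},\quad\frac{\varrho_{m+1}}{\varrho_m}\quad\text{are all }O(n^{-c}).
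\end{equation}
If $m=d$, everything that involves $x''$ or the index $m+1$ is omitted.

\begin{lemma}\label{lem:llt}
Let deterministic functions $F=F^{(n)}$ converge in $C^2(\X)$ to a function whose maximizer is unique, interior and nondegenerate. Let $x_*$ maximize $F$ and put $H_*=-\nabla^2F(x_*)$. Let $e=e^{(n)}$ be $\eps_{t-1}$-regular on $x_*+T_{\eps_{t-1}}[-1,1]^d$. Suppose that the inverse covariance $\Omega$ of $(R^{-1}\nabla e(x_*))'$ stays bounded, and put $\zeta=\Omega^{1/2}(R^{-1}\nabla e(x_*))'$. For $|x'-x_*'|\le1/\log n$, let $\Gamma(x')$ maximize $F(x',\cdot)$ and put
\[
z(x')=-\Omega^{1/2}\big(R^{-1}\nabla F(x',\Gamma(x'))\big)',\qquad j=\frac{\sqrt{\det\Omega}}{\det\big((H_*^{-1})_{[m]}\big)} .
\]
Then $\Gamma$ and $z$ have Lipschitz constants $O(1)$ and $O(1/\varrho_m)$. There are events $E_n$ of probability tending to one on which the maximizer $X$ of $F+e$ satisfies
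\begin{equation}\label{eq:ridge}
|X''-\Gamma(X')|=O(n^{-c}h_{m+1}),\qquad|z(X')-\zeta|=O(n^{-c}).
\end{equation}
The measure $\Pp(X'\in\cdot\,,E_n)$ has a density that is at most
\[
(1+o(1))\,\eps_{t-1}^{-(m-q_t)}\,j\,\varphi(z(x')),
\]
and that equals this expression uniformly on $\{|z|\le B\}$ for each fixed $B$.
\end{lemma}

\begin{proof}
For large $n$, $F$ is uniformly strongly concave on a fixed neighborhood of $x_*$, which contains the graph of $\Gamma$. This gives the Lipschitz bounds. The map $z$ is injective, being a linear image of the gradient of the strongly concave function $F(x',\Gamma(x'))$.

Write $e=e^\circ+\zeta^T\phi$, where $\phi(x)=\mathrm{Cov}(\zeta,e(x))$ and $e^\circ$ is independent of $\zeta$. The field $e^\circ$ is again regular, and $|D^r\phi|\le\mathrm{sd}(D^re)$. By Lemma \ref{lem:dud} there is an event $E^\circ_n$, determined by $e^\circ$ and of probability tending to one, on which the following holds for all $|\zeta|\le3\log n$: we have $\|e\|_{C^2}=O(n^{-c})$, and $D^re=O(\eps_{t-1}^{1-[r]}\log^2n)$ on the box for $|r|\le2$. Put $E_n=E_n^\circ\cap\{|\zeta|\le\log n\}$, and fix $e^\circ$ in $E_n^\circ$.

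The maximizer $X$ is then a $C^1$ function of $\zeta$, and $|X-x_*|=O(\varrho_1\log^2n)$. Hence $T_{\eps_{t-1}}^{-1}(X-x_*)=O(n^{-c})$. Put $y=-\nabla F(X)=\nabla e(X)$ and $u=R^{-1}y$. Differentiating gives $dX=(H_*^{-1}+o(1))\,dy$ and
\[
du=R^{-1}\nabla^2e(X)\,(H_*^{-1}+o(1))R\,du+R^{-1}\nabla\phi(X)\,d\zeta .
\]
The matrix multiplying $du$ on the right has norm $O(\eps_{t-1}^{b_1-1/\alpha_1}\log^2n)=O(n^{-c})$. The matrix $R^{-1}\nabla\phi(X)$ is within $O(n^{-c})$ of $R^{-1}\nabla\phi(x_*)$, whose first $m$ rows form $\Omega^{-1/2}$ and whose entries are all $O(\log n)$. Also $u=R^{-1}\nabla e(x_*)+O(n^{-c})$. So $\tilde z=\Omega^{1/2}u'$ satisfies
\[
\tilde z=\zeta+O(n^{-c}),\qquad\frac{\partial\tilde z}{\partial\zeta}=I+O(n^{-c}),\qquad\text{while}\quad\frac{\partial u''}{\partial\zeta}=O(\log n).
\]
We may therefore use $y'$ as a parameter on the ellipsoid $\{|\tilde z|\le2\log n\}$. There $\partial y''/\partial y'=O(\varrho_{m+1}\log n/\varrho_m)=o(1)$, so $\partial X'/\partial y'=(H_*^{-1})_{[m]}+o(1)$. As the ellipsoid is convex, $y'\mapsto X'$ is injective. Thus $\zeta\mapsto X'$ is injective on $\{|\zeta|\le\log n\}$, with Jacobian $(1+o(1))\det R'/j$. Note that $\det R'=\eps_{t-1}^{m-q_t}$.

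Strong concavity gives $|X''-\Gamma(X')|\le C|y''|=O(\varrho_{m+1}\log^2n)$. By \eqref{eq:sep}, this proves the first part of \eqref{eq:ridge} and shows that $z(X')=\tilde z+O(n^{-c})$, which proves the second. In particular $\varphi(\zeta)=(1+o(1))\varphi(z(X'))$. A change of variables now gives the stated density on the image of $\{|\zeta|\le\log n\}$. The continuous map $\zeta\mapsto z(X')$ is uniformly close to the identity, so by Brouwer's theorem its range contains the ball of radius $B$. Since $z$ is injective, the image contains $\{|z|\le B\}$. It remains to integrate over $e^\circ$.
\end{proof}

We apply the lemma conditionally on $\G_{t-1}$, with $F=F_{t-1}$ and $e=e_{t-1}$, so that $X=\mu$ and $\zeta=Z_{t-1}$. Denote the resulting objects by $z_{t-1}$, $\Gamma_{t-1}$ and $j_{t-1}$. If $(\mathrm A_{t-1})$ holds and $\Omega_{t-1}$ is tight, the hypotheses hold in probability by \eqref{eq:close}. The conclusions then hold in probability too, as one sees by passing to almost surely convergent subsequences and restricting to $\{\|\Omega_{t-1}\|\le B\}$.

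\subsection{Limits of arbitrary procedures}
Put $p_t=n_t/n$ and
\[
\xi_1=\frac1n\sum_{i\in\text{stage }1}\delta_{X_i},\qquad
\xi_t=\frac1n\sum_{i\in\text{stage }t}\delta_{z_{t-1}(X_i')}\quad(t\ge2),
\]
omitting points at which $z_{t-1}$ is undefined. These are random elements of the compact space of subprobability measures with the vague topology, and $\xi_t$ has mass at most $p_t$.

\begin{proposition}\label{prop:lim}
In either filtration, $(\mathrm A_1),\dots,(\mathrm A_t)$ imply that $\Omega_t$ is tight. Suppose that $(\mathrm A_1),\dots,(\mathrm A_K)$ hold. Take a subsequence along which all the $p_t,\xi_t,\Omega_t,Z_t$ converge jointly in law given $\I$, and denote the limits by the same letters. Let $\LL_t$ be generated by the $(p_l,\xi_l)$ with $l\le t+1$ and the $(\Omega_l,Z_{l-1})$ with $l\le t$. Let $\rho_t$ be the density of the absolutely continuous part of $\xi_t$, and put
\begin{equation}\label{eq:Lam}
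\Lambda_1=\rho_1(\mu),\qquad\Lambda_t=\rho_t(Z_{t-1})\frac{\sqrt{\det\Omega_{t-1}}}{\det\big((H^{-1})_{[m_t]}\big)} .
\end{equation}
Then $Z_t$ is independent of $\LL_t$ for $0\le t\le K$, and
\begin{equation}\label{eq:key}
\E[\Omega_t\mid\LL_{t-1},Z_{t-1}]\le V_t(\Lambda_t)^{-1},\qquad1\le t\le K.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Tightness.} We use induction on $t$. Let $\Psi(u)=(1+|u|)^{-d-1}$ and $l\le t$. Outside an event of vanishing probability, the first $m_l$ coordinates of $\mu$ have conditional density $O_\Pp(\eps_{l-1}^{-(m_l-q_l)})$ given $\G_{l-1}$. This is Lemma \ref{lem:mode} for $l=1$, with $\G_0$ generated by the seed, and Lemma \ref{lem:llt} for $l\ge2$. The points of stage $l$ are $\G_{l-1}$-measurable. Integrating over these coordinates and using \eqref{eq:bal} and Markov's inequality, we get
\begin{equation}\label{eq:old}
\eps_t^2\sum_{i\in\text{stage }l}\Psi\big(T_{\eps_t}^{-1}(X_i-\mu)\big)=O_\Pp\big((\eps_t/\eps_l)^{2+q_l}\big).
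\end{equation}
Let $\psi$ have spectrum in $C_c^\infty(\R^d\setminus\{0\})$ and satisfy $D_k\psi(0)=v_k$ for $k\in J_t$. For large $n$ it is admissible in \eqref{eq:dual}, and $\|\psi\|_{\eps_t}\to\|\psi\|_0$. Both $\psi^2$ and its gradient are $O(\Psi)$. By \eqref{eq:close} and \eqref{eq:old}, we may move the center from $x_t$ to $\mu$ and drop the earlier stages:
\begin{equation}\label{eq:U}
v^T\Omega_tv\le\|\psi\|_0^2+U_n+o_\Pp(1),\qquad
U_n=\eps_t^2\sum_{i\in\text{stage }t}\psi^2\big(T_{\eps_t}^{-1}(X_i-\mu)\big).
\end{equation}
Since $U_n=O_\Pp(1)$, the matrix $\Omega_t$ is tight.

\emph{Independence.} The first stage is independent of $f$, which settles $t=0$. We have $Z_0=(x_1,H_1)+o_\Pp(1)$. For $1\le l<K$, \eqref{eq:close}, \eqref{eq:sep} and Lemma \ref{lem:llt} give $Z_l=z_l(x'_{l+1})+o_\Pp(1)$. So for $t\ge1$ the variables that generate $\LL_t$ are limits of $\G_t$-measurable ones, and $Z_t$ is independent of $\G_t$.

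\emph{Proof of \eqref{eq:key} for $t\ge2$.} Put $\|\psi\|_*^2=\sup_y\int_{\R^m}\psi(u,y)^2du$, and let $\chi\ge0$ be continuous with compact support. We claim that, uniformly over the points of stage $t$,
\begin{equation}\label{eq:one}
\E\Big[1_{E_n}\chi(Z_{t-1})\,\eps_t^2\psi^2\big(T_{\eps_t}^{-1}(X_i-\mu)\big)\Bigm|\G_{t-1}\Big]
\le\frac{j_{t-1}}n\Big\{\|\psi\|_*^2\,(\chi\varphi)(z_{t-1}(X_i'))+o_\Pp(1)\Big\},
\end{equation}
where the first term in braces is zero if $z_{t-1}(X_i')$ is undefined. To see this, use the density bound of Lemma \ref{lem:llt} and substitute $\mu_k=X_{ik}-h_ku_k$ for $k\le m$. By \eqref{eq:bal}, the powers of $n$ combine to $1/n$. The region $|u|>B$ contributes arbitrarily little for large $B$, since $\psi^2=O(\Psi)$. On $|u|\le B$, \eqref{eq:sep} and \eqref{eq:ridge} show that both $z_{t-1}(\mu')$ and $Z_{t-1}$ equal $z_{t-1}(X_i')+o(1)$. They also show that the last $d-m$ arguments of $\psi$ are within $o(1)$ of the numbers $(X_{ik}-\Gamma_{t-1,k}(X_i'))/h_k$, which do not depend on $u$. This proves \eqref{eq:one}.

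Now let $\chi$ also depend on the variables generating $\LL_{t-1}$, continuously and with compact support. Here $(\mu,H)$ ranges over the open cube times the positive definite cone. Before taking the limit, replace these variables by their $\G_{t-1}$-measurable approximations. Sum \eqref{eq:one} over $i$, and apply \eqref{eq:U} and Fatou's lemma for convergence in law, which allows events of vanishing probability to be discarded. In the limit, with $\Delta=(v^T\Omega_tv-\|\psi\|_0^2)_+$ and $j$ the fraction in \eqref{eq:Lam},
\[
\E[\chi(\cdot,Z_{t-1})\Delta]\le\|\psi\|_*^2\,\E\Big[j\int\chi(\cdot,z)\varphi(z)\,\xi_t(dz)\Big].
\]
This is an inequality between two measures, so it extends to all measurable $\chi\ge0$. Given $\LL_{t-1}$, the variable $Z_{t-1}$ has density $\varphi$, so the left side does not charge the set carrying the singular part of $\xi_t$. Hence $\E[\Delta\mid\LL_{t-1},Z_{t-1}]\le\Lambda_t\|\psi\|_*^2$, and
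\begin{equation}\label{eq:lin}
\E[v^T\Omega_tv\mid\LL_{t-1},Z_{t-1}]\le\|\psi\|_0^2+\Lambda_t\|\psi\|_*^2 .
\end{equation}
Take the infimum over the countably many $\psi$ that Lemma \ref{lem:var}(a) provides for rational $v$, $\lambda$ and $\delta$. Letting $\lambda\downarrow\Lambda_t$ gives \eqref{eq:key}.

\emph{The case $t=1$.} Let $G_\chi(x)=\int\chi(x,H)Q_x(dH)$, extended by zero outside the cube. Since $n\eps_1^{2+q}=1$, conditionally on the seed and on $\I$ we have
\[
\E[\chi(\mu,H)U_n]=\iint\psi^2(u)\,G_\chi(x-T_{\eps_1}u)\,du\,\xi_1(dx).
\]
The function $G_\chi$ is bounded and upper semicontinuous. So along a convergent sequence of first stages, the limit superior is at most $\|\psi\|_*^2\int G_\chi d\xi_1$. Let $\chi$ depend also on $(p_1,\xi_1)$, and use Skorokhod's representation for this pair. Discarding the singular part of $\xi_1$ as before gives \eqref{eq:lin}, and so \eqref{eq:key}.
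\end{proof}

\begin{lemma}\label{lem:loss}
Under $(\mathrm A_K)$, for every estimator and all $B,\delta>0$,
\[
\E[\min(L_n,B)\mid\I]\ge\E\big[\min\big(|A^{1/2}(\Omega_K+\delta I)^{-1/2}Z_K|^2,B\big)\bigm|\I\big]-o(1).
\]
If $\Omega_K^{-1}$ is tight, the estimators $x_K$ and $F_K(x_K)$ have $L_n=|A^{1/2}\Omega_K^{-1/2}Z_K|^2+o_\Pp(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:close} and $2b_1>1$, we have $M=F_K(x_K)+e_K(x_K)+o_\Pp(\eps_K)$.

For the mode, on $\{L_n\le B\}$ we have $|\hat\mu-\mu|=O_\Pp(\eps_K^{b_1})$, and therefore
\[
M-f(\hat\mu)=\big(\tfrac12+o_\Pp(1)\big)|H_K^{-1/2}\nabla f(\hat\mu)|^2,\qquad
\nabla f(\hat\mu)=\nabla F_K(\hat\mu)+\nabla e_K(x_K)+o_\Pp(\eps_K^{b_1}).
\]
The second relation uses \eqref{eq:close} and $\|e_K\|_{C^2}=O_\Pp(n^{-c})$. Both relations also hold for $\hat\mu=x_K$, where $\nabla F_K$ vanishes. The coordinates of $\nabla e_K(x_K)$ outside $J_K$ are $o_\Pp(\eps_K^{b_1})$. This gives the last assertion.

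In both problems, $\min(L_n,B)$ is thus bounded below, up to $o_\Pp(1)$, by a truncated quadratic form in the centered Gaussian vector $\Omega_K^{-1/2}Z_K$ plus a $\G_K$-measurable shift. By Anderson's inequality \cite{An}, a centered Gaussian vector gives no less probability to a symmetric convex set when a shift is removed or its covariance is decreased. Apply this given $\G_K$, and then replace $H_K$ by $H$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of the lower bound in Theorem \ref{th:low}]
Use the enlarged filtration, and assume $\underline{\mathcal R}<\infty$. Choose sample sizes $n(l)\uparrow\infty$ with $\E[\min(L_{n(l)},l)\mid\I]\le\underline{\mathcal R}+1/l$, and pass to a limit as in Proposition \ref{prop:lim}. Lemma \ref{lem:loss} and monotone convergence give $\underline{\mathcal R}\ge\E\tr(A\Omega_K^{-1})$, where the trace is infinite if $\Omega_K$ is singular.

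The functions $\Omega\mapsto\tr(A\Omega^{-1})$ and $\Omega\mapsto(\det\Omega)^{-\tau_t/2}$ are convex and decreasing. By Jensen's inequality, \eqref{eq:key}, \eqref{eq:V} and \eqref{eq:tau},
\begin{align}
\E[\tr(A\Omega_K^{-1})\mid\LL_{K-1},Z_{K-1}]&\ge\tr\{AV_K(1)\}\,\Lambda_K^{-\tau_K},\label{eq:s1}\\
\E[(\det\Omega_{t-1})^{-\tau_t/2}\mid\LL_{t-2},Z_{t-2}]&\ge\{\det V_{t-1}(1)\}^{\tau_t/2}\,\Lambda_{t-1}^{-\tau_{t-1}}.\label{eq:s2}
\end{align}
For $t\ge2$, H\"older's inequality and $\int\rho_t\le p_t$ give
\begin{equation}\label{eq:s3}
\E[\rho_t(Z_{t-1})^{-\tau_t}\mid\LL_{t-1}]=\int\varphi\rho_t^{-\tau_t}
\ge p_t^{-\tau_t}\Big(\int\varphi^{1/(1+\tau_t)}\Big)^{1+\tau_t}.
\end{equation}
The last factor equals $\{(2\pi)^{\tau_t}(1+\tau_t)^{1+\tau_t}\}^{m_t/2}$. When $p_t>0$, equality holds only if $\rho_t=p_t\varphi_{1+\tau_t}$. Likewise
\begin{equation}\label{eq:s4}
\E[w(H)\Lambda_1^{-\tau_1}\mid\LL_0]=\int_{\{G>0\}}G\rho_1^{-\tau_1}\ge p_1^{-\tau_1}\Big(\int G^{1/(1+\tau_1)}\Big)^{1+\tau_1},
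\end{equation}
with equality only if $\rho_1=p_1\rho^*$.

Let $\bar p_t=1-\sum_{l<t}p_l$ be the remaining budget, and let $\bar\tau_t=\sum_{l\ge t}\tau_l$. Minimizing over $0\le p_t\le\bar p_t$ shows that
\begin{equation}\label{eq:s5}
p_t^{-\tau_t}(\bar\tau_{t+1}/\bar p_{t+1})^{\bar\tau_{t+1}}\ge\tau_t^{-\tau_t}(\bar\tau_t/\bar p_t)^{\bar\tau_t},
\end{equation}
with equality only at $p_t=\bar p_t\tau_t/\bar\tau_t$. For $t=K$ the second factor on the left is one.

Start from \eqref{eq:s1}. For $t=K,\dots,2$, substitute \eqref{eq:Lam} and apply \eqref{eq:s3}, \eqref{eq:s5} and \eqref{eq:s2}, in this order. The conditioning is legitimate because $\bar p_t$ is $\LL_{t-2}$-measurable and $H$ is a function of $Z_0$. Finish with \eqref{eq:s4}, and with \eqref{eq:s5} for $t=1$. The accumulated constant is $C_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nec}]
If $\overline{\mathcal R}=C_K$, all inequalities in the preceding proof are almost sure equalities, in every subsequential limit. Hence $p_t=\tau_t/\tau$, $\rho_1=p_1\rho^*$, and $\rho_t=p_t\varphi_{1+\tau_t}$ for $t\ge2$. These densities exhaust the mass $p_t$. So there is no singular part, and vague convergence is weak convergence. The limits are nonrandom, which gives (i). It also gives (ii) with $z_{t-1}$ in place of $\hat z_n$.

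Let $\alpha_1=\alpha_d$, so that $m_t=d$, and put
\[
\hat z_n(x)=\eps_{t-1}^{-b_1}\Omega_{t-1}^{1/2}H_{t-1}(x-x_{t-1}).
\]
Regularity gives $\Omega_{t-1}^{-1}=O_\Pp(\log^2n)$. So if either $|z_{t-1}(x)|$ or $|\hat z_n(x)|$ is at most $B$, then $|x-x_{t-1}|=O_\Pp(\eps_{t-1}^{b_1}\log n)$. On that ball the Hessian of $F_{t-1}=f-e_{t-1}$ oscillates by $O_\Pp(n^{-c})$, and hence $z_{t-1}-\hat z_n=o_\Pp(1)$. For any procedure, the two maps therefore lead to the same limits $\xi_t$. This proves (ii).

In (iii), it follows that $\xi_t$ is a multiple of a vague limit of uniform laws on convex bodies. If the volumes are unbounded, such a limit is zero. Otherwise it is carried by a subsequential limit of the bodies, which is a convex set of finite volume. In both cases $\int\varphi\rho_t^{-\tau_t}=\infty$ in \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Use the plain filtration. Put $\lambda_{1,n}=p_1\rho(\mu)$ and $\lambda_{t,n}=p_tj_{t-1}\varphi_{\theta_t}(Z_{t-1})$. We show by induction that $(\mathrm A_t)$ holds, that $\lambda_{t,n}$ and its reciprocal are tight, and that
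\begin{equation}\label{eq:upper}
\Omega_t^{-1}\le V_t(\lambda_{t,n})+o_\Pp(1)I .
\end{equation}
The tightness assertion at step $t$ follows from \eqref{eq:upper} at step $t-1$ and the tightness of $\Omega_{t-1}$.

Cover $\X$ by $O(\eps_1^{-q})$ boxes $x+T_{\eps_1}[-\frac12,\frac12]^d$ contained in it, each subdivided as in Lemma \ref{lem:norm}. Each cell expects at least $c\eps_1^{-2}/\log n$ of the uniform points of stage 1. By Chernoff's bound, Lemma \ref{lem:norm} and \eqref{eq:norm}, we have $\mathrm{sd}(D^re_1)\le C\eps_1^{1-[r]}\sqrt{\log n}$ on $\X$ with probability tending to one. This gives $(\mathrm A_1)$. Variances decrease with further data, so it also gives the first bound in every $(\mathrm A_t)$.

Now condition on $f$ and on the stages before $t$. The points of stage $t$ are independent and identically distributed. Use the coordinates $(u,y)=T_{\eps_t}^{-1}(x-\mu)\in\R^m\times\R^{d-m}$, where $m=m_t$, and fix $B\ge2$. For $t\ge2$, apply Lemma \ref{lem:llt} both to $\mu$ and to the inflated draws. For the draws, $\Omega_{t-1}$ is divided by $\theta_t$, which turns $\varphi$ into $\varphi_{\theta_t}$. By \eqref{eq:bal}, \eqref{eq:sep} and \eqref{eq:ridge}, the mean of $\eta_{t,\mu}$ dominates a measure that is carried by $\{|y|\le n^{-c}\}$ and whose $u$-marginal has density $(1-o_\Pp(1))\lambda_{t,n}$ on $[-B,B]^m$. For $t=1$ the same holds by continuity of $\rho$ at $\mu$.

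It follows that the displaced points (the uniform points if $t=1$) give $\eta_{t,\mu}$-mass of order at least $1/\log n$ to every cell of Lemma \ref{lem:norm}. Hence every $g$ in the unit ball of \eqref{eq:norm}, centered at $\mu$, satisfies
\begin{equation}\label{eq:C2}
\|g\|_{C^2([-B,B]^d)}=O_\Pp(\sqrt{\log n}),
\end{equation}
uniformly in $g$. This proves $(\mathrm A_t)$.

Divide $[-B,B]^m$ into cubes of side about $n^{-c}$, with $c$ so small that $\eps_t^{-2}n^{-cm}$ is a positive power of $n$. By Chernoff's bound, all the cubes, thickened by $\{|y|\le n^{-c}\}$, have $\eta_{t,\mu}$-mass at least $(1-o_\Pp(1))\lambda_{t,n}$ times their $m$-dimensional volume. By \eqref{eq:C2}, $g^2$ oscillates by $O_\Pp(n^{-c}\log n)$ on each thickened cube. So, uniformly on the unit ball,
\[
\|g\|_{\eps_t}^2+\lambda_{t,n}\int_{[-B,B]^m}g(u,0)^2du\le1+o_\Pp(1).
\]
Apply Lemma \ref{lem:var}(b) to finite nets of unit vectors $v$ and of values $\lambda$ in a compact subset of $(0,\infty)$, with $B$ large. It bounds $(\sum v_kD_kg(0))^2$ by $v^TV_t(\lambda_{t,n})v$ plus an arbitrarily small error. By \eqref{eq:close} and \eqref{eq:C2}, evaluating the derivatives at $T_{\eps_t}^{-1}(x_t-\mu)$ instead of $0$ changes them by $o_\Pp(1)$. This proves \eqref{eq:upper} and completes the induction.

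By Lemma \ref{lem:llt} and the law of large numbers, every limit in Proposition \ref{prop:lim} has $\rho_1=p_1\rho$ and $\rho_t=p_t\varphi_{\theta_t}$. So $\lambda_{t,n}$ converges to the $\Lambda_t$ of \eqref{eq:Lam}, and \eqref{eq:upper} gives $\Omega_t\ge V_t(\Lambda_t)^{-1}$. Together with \eqref{eq:key}, this forces $\Omega_t=V_t(\Lambda_t)^{-1}$. All subsequential limits therefore follow the stated recursion, and Lemma \ref{lem:loss} gives the limit law of $L_n$. Its mean is \eqref{eq:risk}, by independence, \eqref{eq:tau}, and
\[
\E\varphi_{\theta_t}(Z_{t-1})^{-\tau_t}=(2\pi\theta_t)^{m_t\tau_t/2}(1-\tau_t/\theta_t)^{-m_t/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
By Lemma \ref{lem:mode} and $w>0$, the density $\rho^*$ is continuous and positive at $\mu$ almost surely on $\I$. Substitution in \eqref{eq:risk} gives the first two assertions, and completes the proof of Theorem \ref{th:low}.

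For the last assertion write $x=\tau_2=2(\alpha-1)/(2\alpha+d)$. Assumption 2 means $\alpha x<1$, so $d=2\alpha(1-x)/x-2/x<2(1-2x)/x^2$. The power series of $-\log(1-x)-(1+x)\log(1+x)$ starts at $x^3$, and its coefficients from there on lie in $(0,1/2]$. The logarithm of the factor is therefore positive and at most
\[
\frac{d\,x^3}{4(1-x)}<\frac{x(1-2x)}{2(1-x)}\le\frac{3-2\sqrt2}2<\log1.09.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Here $\eps_K=n^{-1/2}$, so $\eta_{K,\mu}$ has mass at most one. The proof of Theorem \ref{th:up} gives $(\mathrm A_{K-1})$. The argument for \eqref{eq:close} then shows that the maximizer of an inflated draw is within $O_\Pp(\eps_{K-1}^{b_1}\log^2n)=o_\Pp(\eps_K^{1/\alpha_1})$ of $\mu$. The bound \eqref{eq:old} remains valid for $l<K$ and $t=K$. Hence $\eta_{K,\mu}\to p_K\delta_0$ vaguely in probability.

Use the enlarged $\G_K$, and take $\psi$ as in \eqref{eq:U} with $\psi(0)=0$. Then \eqref{eq:dual} gives $v^T\Omega_Kv\le\|\psi\|_0^2+o_\Pp(1)$. Replacing $\psi$ by $\delta^{-1/\alpha_1}\psi(T_\delta\cdot)$ preserves the constraints and multiplies the norm by $\delta^{b_1}$. So $\Omega_K\to0$ in probability. Lemma \ref{lem:loss}, whose proof does not use Assumption 2, gives $L_n\to\infty$.

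If all points are displaced, every cell of Lemma \ref{lem:norm} has mass bounded away from zero. In the plain filtration $(\mathrm A_K)$ then holds and $\Omega_K^{-1}$ is tight. The last part of Lemma \ref{lem:loss} gives $L_n=O_\Pp(1)$.
\end{proof}

\section{Appendix}\label{sec:app}
We keep $\sigma=1$. Assumption 1 gives $s_\eps\asymp(\eps+\langle\omega\rangle)^{-2-q}$, and hence $s_\eps\le Cs_0$ and $\bar s_t(\omega)\asymp\langle\omega\rangle^{-2-q_t}$.

\begin{lemma}\label{lem:dud}
Let $e$ be a centered Gaussian field with covariance at most $C$ times that of the prior. If $|r|\le2$ and $\mathrm{sd}(D^re)\le\delta\le1/2$ on $S\subset\X$, then $\E\sup_S|D^re|\le C'\delta\sqrt{\log(1/\delta)}$.
\end{lemma}
\begin{proof}
The increments of $D^re$ have standard deviation $O(|x-y|^c)$. In the canonical metric, $S$ therefore has polynomial covering numbers and diameter at most $2\delta$. Apply Dudley's entropy bound \cite[Corollary 2.2.8]{VW}.
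\end{proof}

\begin{lemma}\label{lem:norm}
There is a partition of $[-\frac12,\frac12]^d$ into finitely many cubic cells with the following property. If a measure $\eta$ gives mass at least $\kappa$ to every cell, then for $B\ge1$ and $0<\eps\le1$,
\[
\|g\|_{C^2([-B,B]^d)}^2\le C_B\Big(\|g\|_\eps^2+\kappa^{-1}\int g^2d\eta\Big).
\]
\end{lemma}
\begin{proof}
Fix an integer $N>\alpha_d$. On $\{|\omega|\le1\}$, subtract from $e^{i\omega^Tu}$ its Taylor polynomial of degree $N-1$. This writes $g$ as a polynomial of degree less than $N$ plus a remainder. By the Cauchy--Schwarz inequality, the $C^2$ norm of the remainder is at most
\[
C_B\int\min(|\omega|^N,|\omega|^2)\,|\gamma(\omega)|\,d\omega\le C_B\|g\|_\eps .
\]
Each cell contains a point where $g^2\le\kappa^{-1}\int g^2d\eta$. If the partition is fine enough, the supremum over $[-\frac12,\frac12]^d$ of a polynomial of degree less than $N$ is at most twice its maximum modulus at any such set of points. All norms on these polynomials are equivalent, which finishes the proof.
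\end{proof}

\begin{lemma}\label{lem:var}
Fix $t$, $m=m_t$, $v\in\R^{J_t}$ and $\lambda,\delta>0$.
\begin{enumerate}
\item[(a)] There is a function $\psi$ with spectrum in $C_c^\infty(\R^d\setminus\{0\})$ such that $D_k\psi(0)=v_k$ for $k\in J_t$ and
\[
\|\psi\|_0^2+\lambda\|\psi\|_*^2\le v^TV_t(\lambda)^{-1}v+\delta .
\]
\item[(b)] There is $B$ such that, for all small $\eps>0$ and all $g$,
\[
\Big(\sum_{k\in J_t}v_kD_kg(0)\Big)^2\le\big(v^TV_t(\lambda)v+\delta\big)\Big(\|g\|_\eps^2+\lambda\int_{[-B,B]^m}g(u,0)^2du\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $V=V_t(\lambda)$ and $\Phi=(1/\bar s_t+(2\pi)^m\lambda)^{-1}$. Let $\ell_v(\omega')$ be the symbol of $\sum v_kD_k$, namely $v_0$ or $i\sum v_k\omega_k$. Evenness of $s_0$ gives $\int\ell_v\overline{\ell_{\tilde v}}\,\Phi=v^TV\tilde v$.

(a) Put $\beta=\overline{\ell_{V^{-1}v}}\,\Phi\,1\{|\omega'|>\kappa\}$, and take the spectrum $\gamma(\omega)=\beta(\omega')s_0(\omega)/\bar s_t(\omega')$. Then $\|\psi\|_0^2=\int|\beta|^2/\bar s_t$. For every spectrum, Plancherel's theorem gives
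\begin{equation}\label{eq:star}
\|\psi\|_*^2\le(2\pi)^m\int\Big(\int|\gamma|\,d\omega''\Big)^2d\omega',
\end{equation}
and here the right side is $(2\pi)^m\int|\beta|^2$. Thus $\|\psi\|_0^2+\lambda\|\psi\|_*^2\le\int|\beta|^2/\Phi\le v^TV^{-1}v$. Also $D_k\psi(0)\to v_k$ as $\kappa\to0$.

For spectra carried by $\{|\omega'|>\kappa\}$, \eqref{eq:star} and the Cauchy--Schwarz inequality bound $\|\psi\|_*$ and $|D_k\psi(0)|$ by $C_\kappa\|\psi\|_0$. So $\gamma$ may be approximated by a smooth, compactly supported spectrum. Adding small multiples of fixed functions of the same kind restores the constraints exactly.

(b) For $k\in L_2(\R^m)$ let $\hat k(\omega')=\int k(u)e^{i\omega'^Tu}du$ and
\[
\mathcal E(k)=\int|\ell_v-\hat k|^2\bar s_t+\lambda^{-1}\int k^2 .
\]
Pointwise minimization in $\hat k$ shows that the minimum of $\mathcal E$ is $v^TVv$.

The minimum can be approached within $C_c^\infty(\R^m)$. Choose $k_0\in C_c^\infty$ with $\ell_v-\hat k_0=O(|\omega'|^N)$ at the origin, where $N>\alpha_d$. The transform of the minimizer differs from $\hat k_0$ by an element of $L_2((1+\bar s_t)d\omega')$. The functions $|\omega'|^{2N}\hat k_1$ with $k_1\in C_c^\infty$ are transforms of compactly supported smooth functions, and they are dense in this space. Indeed, they approximate every element of $C_c^\infty(\R^m\setminus\{0\})$, because $C_c^\infty$ is dense in the Schwartz space.

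So take $k$ supported in some $[-B,B]^m$ with $\mathcal E(k)\le v^TVv+\delta/2$. Adding and subtracting $\int k(u)g(u,0)du$ gives
\[
\Big|\sum_{l\in J_t}v_lD_lg(0)\Big|\le\Big(\int|\ell_v-\hat k|^2s_\eps\,d\omega\Big)^{1/2}\|g\|_\eps+\Big(\int k^2\Big)^{1/2}\Big(\int_{[-B,B]^m}g(u,0)^2du\Big)^{1/2}.
\]
The first integral tends to $\int|\ell_v-\hat k|^2\bar s_t$ by dominated convergence. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. \emph{Proc. ICML}.
\bibitem{AGT} Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.
\bibitem{An} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
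\bibitem{BGZ} Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.} 40, 2850--2876.
\bibitem{Chen} Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. \emph{Ann. Statist.} 16, 1330--1334.
\bibitem{Iw} Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
\bibitem{KKSP} Kandasamy, K., Krishnamurthy, A., Schneider, J. and P\'oczos, B. (2018). Parallelised Bayesian optimisation via Thompson sampling. \emph{Proc. AISTATS}.
\bibitem{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem{KAKQ} Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
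\bibitem{LS} Li, Z. and Scarlett, J. (2021). Gaussian process bandit optimization with few batches. arXiv:2110.07788.
\bibitem{MBM} Mallik, A., Banerjee, M. and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.
\bibitem{Mu} M\"uller, H.-G. (1984). Optimal designs for nonparametric kernel regression. \emph{Statist. Probab. Lett.} 2, 285--290.
\bibitem{PT} Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform. Transmission} 26, 126--133.
\bibitem{SY} Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
\bibitem{Sc} Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.
\bibitem{St} Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.
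\bibitem{Th} Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{YG} Yoo, W. W. and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. \emph{Bernoulli} 25. arXiv:1608.03913.
\end{thebibliography}
\end{document}
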